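# Splitting of approximate quantum Markov chains and their instability for binary ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** The middle system of an exact quantum Markov chain $A-B-C$ can be cut into two parts, one carrying all correlations with $A$ and the other all correlations with $C$. We determine how much of this structure survives when $I=I(A:C|B)$ is small but nonzero. For every finite-dimensional state, an isometry cuts $B$ into two parts such that either part, together with its end system, recovers the whole state up to squared purified distance $2I+11\sqrt{I\,S(B)}$. Under the constraints $I\le\varepsilon\le1$ and $S(B)\le s$ with $s\ge1$, the worst-case squared error has order exactly $\min\{1,\sqrt{\varepsilon s}\}$, even if $A$ and $C$ are classical bits.

We also construct states with one-bit ends whose von Neumann and sandwiched Rényi conditional mutual informations tend to zero, but which stay at constant trace distance from every exact Markov chain. Finally, we prove a splitting theorem for positive definite $\alpha$-approximate Markov chains with $1<\alpha<\infty$, with constants depending on $\alpha$ and $d_C$.

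## 1 Introduction

A state $\rho_{ABC}$ is a quantum Markov chain if $I(A:C|B)_\rho=0$. Hayden, Jozsa, Petz and Winter [2] showed that this holds exactly when

$$
\mathcal H_B=\bigoplus_z \mathcal H_{L_z}\otimes\mathcal H_{R_z},\qquad \rho_{ABC}=\bigoplus_z p_z\,\rho^z_{AL_z}\otimes\rho^z_{R_zC}. \tag{1.1}
$$

In applications the conditional mutual information is only small, and $B$ is often by far the largest system. One therefore needs to know which consequences of (1.1) are stable, and how their stability depends on $B$.

For entropies the dependence is mild. The continuity bound for the conditional entropy does not involve $d_B$ [7]. Bluhm, Capel, Gondolf and Möbus [1] developed a general framework that gives such bounds for sandwiched Rényi quantities. Sharp moduli are now known at order one [8] and at orders in $[1/2,1)$ [9]. The authors of [1] also studied the stability of $\alpha$-approximate Markov chains, which they related to Petz recovery with constants depending on the total dimension and the smallest eigenvalue. At order one, recoverability is dimension-free by the theorem of Fawzi and Renner [3].

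The decomposition (1.1) is more delicate. Ibinson, Linden and Winter [4] showed that the relative entropy distance to Markov chains can greatly exceed the conditional mutual information. The antisymmetric state [5] gives vanishing conditional mutual information at constant trace distance from all Markov chains. That example relies on entanglement between $A$ and $C$, so its end systems must grow [6]. To our knowledge, the literature leaves open whether bounded ends restore stability.

We show that they do not, already for two classical bits. We then identify a part of (1.1) that is stable and find its exact order of stability. By copying the label $z$ in (1.1), one can give $L_z$ to one party and $R_z$ to another, and each party can rebuild the state starting from its own end. We call this *splitting*. Every state splits approximately when $I(A:C|B)\,(1+S(B))$ is small, and this condition is optimal in the worst case. For a conditioning system of $n$ qubits, the threshold is $I(A:C|B)\asymp 1/n$.

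Our proofs use several earlier ideas.

- Iteration of a recovery map appears in [10], and the chain rule argument of Lemma 4.3 is in the spirit of [6, 21].
- Lemma 4.1 starts from a recovery inequality of the type proved by Junge and LaRacuente [12], which we derive by the interpolation method of [11]. It then uses the spectral argument behind Ball's Markov type [20], so that the squared error grows linearly in the number of iterations. The triangle inequality would give quadratic growth and miss the threshold.
- The counterexample is inspired by Ioana's theorem [13], proved with quantum expanders, that two almost commuting tuples of matrices need not be near two commuting tuples in the normalized Hilbert–Schmidt norm. We need a rate and a statement about arbitrary channels, so we give a separate construction. It uses slightly overlapping Clifford generators, as in [14].

Section 2 states the results and Section 3 fixes notation. Section 4 proves the splitting theorem and Section 5 constructs the counterexample. Section 6 treats Rényi orders, and Section 7 lists what remains open.

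## 2 Main results

All systems are finite-dimensional, logarithms are natural, and $P$ denotes the purified distance. The *splitting error* of $\rho_{ABC}$ is

$$
\operatorname{sp}(\rho):=\inf\ \max\big\{P(\mathcal D_L(\tau_{AL}),\rho_{ABC}),\ P(\mathcal D_R(\tau_{RC}),\rho_{ABC})\big\},\qquad \tau_{ALRC}=V\rho V^*.
$$

The infimum runs over isometries $V:B\to LR$ and channels $\mathcal D_L:L\to BC$ and $\mathcal D_R:R\to AB$. The Fawzi–Renner theorem provides each of the two recoveries when it may use all of $B$. Splitting requires them to use disjoint parts of $B$.

**Theorem 2.1 (Splitting).** *Let $\rho_{ABC}$ be any state, and put $I=I(A:C|B)_\rho$ and*

$$
\Delta=I+2\sqrt{2\pi\,I\,S(B)_\rho}.
$$

*There are an isometry $V:B\to LR$, with $R\cong B$ and $d_L\le d_B^2$, and channels $\mathcal R_L:L\to AL$ and $\mathcal R_R:R\to RC$, such that $\tau=V\rho V^*$ satisfies*

$$
I(A:RC|L)_\tau\le\Delta,\qquad P(\tau_{RC},\rho_{BC})^2\le\Delta,\qquad P\big(\tau,(\mathcal R_L\otimes\mathcal R_R)(\tau_{LR})\big)^2\le2\Delta .
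$$

*Moreover, $\operatorname{sp}(\rho)^2\le2\Delta$.*

The third inequality says that $A$ and $C$ can be regenerated simultaneously from disjoint parts of $B$. Neither $d_A$ nor $d_C$ enters the bounds.

**Theorem 2.2 (Instability for binary ends).** *There is an absolute constant $c>0$ with the following property. For every sufficiently large power of two $m$, there is a positive definite state $\rho_{ABC}$, with $A$ and $C$ classical bits and $\log d_B=O(m)$, such that:*

1. *$I(A:C|B)_\rho=O(1/m)$.*
2. *For all $\alpha\in[1/2,1)\cup(1,\infty]$, both sandwiched Rényi conditional mutual informations $\widetilde I_\alpha$ and $\widetilde I^\uparrow_\alpha$ are $O\big(\frac{\alpha}{|\alpha-1|}m^{-1/2}\big)$.*
3. *$\operatorname{sp}(\rho)\ge c$.*
4. *For every exact Markov chain $\omega_{AB'C}$ and all channels $\mathcal E:B\to B'$ and $\mathcal D:B'\to B$,*
$$
\|\mathcal E(\rho)-\omega\|_1+\|\mathcal D(\omega)-\rho\|_1\ge c .
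$$

Taking identity channels in part 4 shows that no bound on the distance to Markov chains can depend only on $I,d_A,d_C$ and vanish with $I$. Part 4 also shows that enlarging $B$ or adding an ancilla does not help.

**Theorem 2.3 (Exact order).** *For $0<\varepsilon\le1\le s$,*

$$
\sup\big\{\operatorname{sp}(\rho)^2:\ I(A:C|B)_\rho\le\varepsilon,\ S(B)_\rho\le s\big\}\asymp\min\{1,\sqrt{\varepsilon s}\},
$$

*with absolute implied constants. The supremum runs over all finite dimensions. The same formula holds if $A$ and $C$ are restricted to classical bits.*

**Theorem 2.4 (Rényi orders).** *Let $1<\alpha<\infty$. There are $K,\kappa>0$, depending only on $\alpha$ and $d_C$, such that every positive definite state satisfies*

$$
\operatorname{sp}(\rho)\le K\big[\widetilde I_\alpha(A:C|B)_\rho\,(1+S(B)_\rho)\big]^{\kappa}.
$$

The table compares three approximate forms of the Markov property.

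| Property | Bound on the squared error | Dependence on $B$ |
|---|---|---|
| Recoverability [3] | $I$ | none |
| Splitting | $2I+11\sqrt{I\,S(B)}$ | optimal, even for binary ends |
| Closeness to an exact chain | no vanishing bound in terms of $I,d_A,d_C$ | unavoidable, even for binary ends |

## 3 Preliminaries

### 3.1 Notation and entropic quantities

Identity operators and identity channels are omitted. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator norm, and $\langle x,y\rangle=\operatorname{tr}x^*y$. With $F(\rho,\omega)=\|\sqrt\rho\sqrt\omega\|_1$, the purified distance is $P=\sqrt{1-F^2}$. It is a metric, it contracts under channels, and

$$
\tfrac12\|\rho-\omega\|_1\le P(\rho,\omega)\le\|\rho-\omega\|_1^{1/2}.
$$

By Uhlmann's theorem, $|\langle y,x\rangle|\le F(xx^*,yy^*)$.

For $\alpha\in[1/2,1)\cup(1,\infty)$, let

$$
\widetilde Q_\alpha(\rho\|\omega)=\operatorname{tr}\big(\omega^{\frac{1-\alpha}{2\alpha}}\rho\,\omega^{\frac{1-\alpha}{2\alpha}}\big)^\alpha,\qquad \widetilde D_\alpha=\frac{\log\widetilde Q_\alpha}{\alpha-1}.
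$$

The order $\alpha=\infty$ is defined by a limit. These divergences obey data processing, and $\widetilde Q_\alpha$ is monotone and $\alpha$-homogeneous in its first argument [23]. Following [1], set

$$
\widetilde I_\alpha(A:C|B)_\rho=\widetilde D_\alpha(\rho_{ABC}\|\rho_{AB}\otimes\mathbb 1_C)-\widetilde D_\alpha(\rho_{BC}\|\rho_B\otimes\mathbb 1_C).
$$

The variational quantity $\widetilde I^\uparrow_\alpha$ is obtained by minimizing each divergence separately over the state on $AB$, respectively $B$.

### 3.2 Results used in the proofs

**Recovery [3].** For every $\rho_{XYZ}$ there is a channel $\mathcal R:Y\to YZ$ with

$$
P(\mathcal R(\rho_{XY}),\rho_{XYZ})^2\le I(X:Z|Y)_\rho. \tag{3.1}
$$

**Continuity [7].** If $\frac12\|\rho_{XY}-\omega_{XY}\|_1\le\delta\le1$, then the conditional entropies $H(X|Y)$ of the two states differ by at most $2\delta\log d_X+(1+\delta)h_2\big(\frac{\delta}{1+\delta}\big)$, where $h_2$ is the binary entropy.

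**Poisson formula for a strip [22].** Let $f$ be bounded and continuous on $0\le\operatorname{Re}z\le w$ and holomorphic inside. For $0<x<w$,

$$
\log|f(x)|\le\int\beta_w^-(x,t)\log|f(it)|\,dt+\int\beta_w^+(x,t)\log|f(w+it)|\,dt, \tag{3.2}
$$

where

$$
\beta_w^\pm(x,t)=\frac{\sin(\pi x/w)}{2w\,[\cosh(\pi t/w)\pm\cos(\pi x/w)]}.
$$

Equality holds if $\log|f|$ is replaced by a bounded harmonic function that is continuous up to the boundary.

**Quantum expanders [15].** There are absolute constants $r$ and $K_0$ such that, for all large $m$, some unitaries $U_2,\dots,U_r$ on $\mathbb C^m$ satisfy

$$
\Big\|x-\frac{\operatorname{tr}x}{m}\mathbb 1\Big\|_2^2\le K_0\sum_{j=2}^r\|[x,U_j]\|_2^2\qquad\text{for all }x. \tag{3.3}
$$

By expanding in an operator basis, (3.3) extends to operators on $\mathbb C^m\otimes\mathbb C^D$, with the partial trace in place of the trace.

**Uniform convexity [19].** Let $1<\alpha<\infty$. If $\|x\|_\alpha,\|y\|_\alpha\le1$ and $\|x+y\|_\alpha\ge2-\delta$, then $\|x-y\|_\alpha=O_\alpha(\delta^{1/\max\{2,\alpha\}})$.

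## 4 Technical tools and the splitting theorem

To split $B$, we repeatedly generate a new copy of $A$ from it with a Petz map. We collect everything emitted in $L$ and call the remaining system $R$. After $k$ steps, the correlations with $C$ have been disturbed by $O(kI)$, while $L$ lacks only $O(S(B)/k)$ of the information about $A$.

Until the proof of Theorem 2.1, assume $\rho_{ABC}>0$. Put $\sigma=\rho_B$, $\xi=\rho_{BC}^{1/2}$ and $\rho^t_{AB}=\sigma^{it}\rho_{AB}\sigma^{-it}$. Define channels

$$
\mathcal R_t(x)=(\rho^t_{AB})^{1/2}\sigma^{-1/2}x\,\sigma^{-1/2}(\rho^t_{AB})^{1/2},\qquad \Phi_t=\operatorname{tr}_A\circ\,\mathcal R_t .
$$

Then $\mathcal R_t(\sigma)=\rho^t_{AB}$ and $\Phi_t(\sigma)=\sigma$. For a channel $\Psi$ on $B$ that fixes $\sigma$, write

$$
\widehat\Psi(x)=\sigma^{-1/4}\,\Psi(\sigma^{1/4}x\sigma^{1/4})\,\sigma^{-1/4},
$$

regarded as a map on operators on $BC$. This operation respects composition and averaging.

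We also use the entire functions

$$
\Gamma(z)=\rho_{AB}^z\,\sigma^{-z}\rho_{BC}^z,\qquad f(z)=\operatorname{tr}[\rho_{ABC}^{1-z}\,\Gamma(z)].
$$

They are bounded on vertical strips, and

$$
f(0)=1,\qquad f'(0)=-I,\qquad \Gamma(it)\text{ is unitary},\qquad \|\Gamma(\tfrac12+it)\|_2=1. \tag{4.1}
$$

The last identity follows by tracing out $C$ first.

### 4.1 Disturbance of the correlations with $C$

Let $\mu(t)=\pi/\cosh^2(2\pi t)$, which is a probability density on $\mathbb R$.

**Lemma 4.1 (Linear accumulation).** *For $\Phi=\int\mu(t)\Phi_t\,dt$ and every integer $k\ge0$,*

$$
\langle\xi,\widehat\Phi^k(\xi)\rangle\ge e^{-kI}.
$$

*Proof.* Let $M_t=\rho_{AB}^{1/4}\sigma^{-1/4-it}$. Then $\widehat\Phi_t(x)=\operatorname{tr}_A[M_t^*M_t\,x\,M_t^*M_t]$, so

$$
\langle x,\widehat\Phi_t(x)\rangle=\|M_txM_t^*\|_2^2. \tag{4.2}
$$

Thus $\widehat\Phi_t$ is positive semidefinite for the Hilbert–Schmidt inner product. Hölder's inequality gives

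$$
|f(\tfrac14+it)|^4\le\|\Gamma(\tfrac14+it)\|_4^4=\langle\xi,\widehat\Phi_t(\xi)\rangle .
$$

The right side is bounded and bounded away from zero as a function of $t$. Since $|f(it)|\le1$, formula (3.2) with $w=1/4$ yields

$$
\log|f(x)|\le\frac14\int\beta^+_{1/4}(x,t)\log\langle\xi,\widehat\Phi_t(\xi)\rangle\,dt .
$$

Divide by $x$ and let $x\downarrow0$. We have $\beta^+_{1/4}(x,t)/x\to4\mu(t)$, so dominated convergence and (4.1) give

$$
-I\le\int\mu(t)\log\langle\xi,\widehat\Phi_t(\xi)\rangle\,dt\le\log\langle\xi,\widehat\Phi(\xi)\rangle .
$$

Finally, $\widehat\Phi$ is positive semidefinite and $\|\xi\|_2=1$. Jensen's inequality for its spectral measure gives $\langle\xi,\widehat\Phi^k(\xi)\rangle\ge\langle\xi,\widehat\Phi(\xi)\rangle^k$. ∎

Next we convert this overlap into a fidelity. Let $\mathcal P(x)=\xi\sigma^{-1/2}x\sigma^{-1/2}\xi$ be the Petz channel from $B$ to $BC$.

**Lemma 4.2 (From overlap to fidelity).** *Let $\Psi$ be a channel on $B$ with $\Psi(\sigma)=\sigma$, and let $W:B\to LR$ be a Stinespring isometry of $\Psi$ with output $R\cong B$. Put*

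$$
V_t=\sigma_R^{-it}W\sigma^{it},\qquad \tau^t=V_t\rho V_t^*,\qquad \delta_t=P\big(\tau^t_{LRC},\mathcal P_{R\to RC}(\tau^t_{LR})\big).
$$

*Then $P(\tau^t_{RC},\rho_{BC})\le\delta_t$, and*

$$
\int\mu(t)\,\delta_t^2\,dt\le-\pi\log\langle\xi,\widehat\Psi(\xi)\rangle .
$$

*Proof.* The first claim follows by tracing out $L$, because $\tau^t_R=\sigma$ and $\mathcal P(\sigma)=\rho_{BC}$.

For the second, let $W(z)=\sigma_R^{-z}W\sigma^z$ and

$$
G(z)=\operatorname{tr}\big[W(\tfrac12-\bar z)^*\,\xi_{RC}\,W(z)\,\xi_{BC}\big].
$$

This function is entire and bounded on vertical strips. It satisfies $G(\frac14)=\langle\xi,\widehat\Psi(\xi)\rangle$ and $G(\frac12+it)=\overline{G(it)}$.

Moreover, $G(it)=\langle y,x\rangle$ for $x=V_t\xi_{BC}$ and $y=\xi_{RC}\,\sigma_R^{-1/2}V_t\sigma^{1/2}$. Here $xx^*=\tau^t_{LRC}$ and $yy^*=\mathcal P(\tau^t_{LR})$. Uhlmann's theorem therefore gives

$$
|G(it)|\le(1-\delta_t^2)^{1/2}\le e^{-\delta_t^2/2}.
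$$

Apply (3.2) at the point $1/4$ of the strip of width $1/2$:

$$
\log G(\tfrac14)\le-\int\frac{\delta_t^2}{\cosh(2\pi t)}\,dt .
$$

The claim follows from $\mu(t)\le\pi/\cosh(2\pi t)$. ∎

### 4.2 Transfer of the correlations with $A$

**Lemma 4.3 (Information transfer).** *Let $\nu$ be a probability measure on $\mathbb R$ and let $\Phi=\int\Phi_t\,d\nu(t)$. If $W:B\to LR$ is a Stinespring isometry of $\Phi^k$ with output $R$, then*

$$
\int I(A:R|L)_{W\rho^t_{AB}W^*}\,d\nu(t)\le\frac{2S(B)}{k+1}.
$$

*Proof.* The left side does not depend on the choice of dilation. Fix a dilation $U:B\to EB$ of $\Phi$, and let $W_l:B\to E^lB$ be its $l$-fold iterate. Define

$$
a_l=H(B|E^l)_{W_l\sigma W_l^*},\qquad b_l(t)=I(A:B|E^l)_{W_l\rho^t_{AB}W_l^*}.
$$

Since $\Phi$ fixes $\sigma$, we have $a_0=S(B)$ and $a_l\ge-S(B)$. The identity $b_l(t)=I(A:B)_\rho-I(A:E^l)$ shows that $b_l(t)$ is nonincreasing in $l$.

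By Carathéodory's theorem, we may replace $\nu$ by a finitely supported measure, with weights $\nu_j$ at points $t_j$, without changing the averages of $\Phi_t$ and $b_k(t)$. The channel

$$
x\mapsto\sum_j\nu_j\,|j\rangle\langle j|\otimes\mathcal R_{t_j}(x)
$$

extends $\Phi$. It is therefore obtained from $U$ by applying a channel to $E$.

Apply that channel to the first environment of $W_{l+1}\sigma W_{l+1}^*$. The result is $\sum_j\nu_j|j\rangle\langle j|\otimes W_l\rho^{t_j}_{AB}W_l^*$. Data processing gives

$$
a_{l+1}\le\sum_j\nu_j\,H(B|AE^l)_{W_l\rho^{t_j}_{AB}W_l^*}=a_l-\sum_j\nu_j\,b_l(t_j).
$$

Sum over $l=0,\dots,k$ and use $b_l\ge b_k$. ∎

### 4.3 Proof of Theorem 2.1

Consider any isometry $V:B\to LR$ with $R\cong B$. The chain rule gives $I(A:RC|L)_\tau=I(A:R|L)_\tau+I$. We claim that

$$
\operatorname{sp}(\rho)\le\max\Big\{\sqrt{I(A:RC|L)_\tau},\ \sqrt I+P(\tau_{RC},\rho_{BC})\Big\}. \tag{4.3}
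$$

Indeed, for $\mathcal D_L$ we use (3.1) to recover $\tau$ from $\tau_{AL}$, and then apply a channel that inverts $V$. For $\mathcal D_R$ we use the channel from (3.1) that recovers $\rho$ from $\rho_{BC}$.

Suppose now that $\rho>0$, and fix $\varepsilon>I$. Let $k=\lfloor\sqrt{2S(B)/(\pi\varepsilon)}\rfloor$, let $\Phi$ be as in Lemma 4.1, and let $W$ be a dilation of $\Phi^k$ with $d_L\le d_B^2$. The state $\tau^t_{ALR}$ of Lemma 4.2 differs from $W\rho^t_{AB}W^*$ by a unitary on $R$. Hence the three lemmas give

$$
\int\mu(t)\big[I(A:R|L)_{\tau^t}+\delta_t^2\big]\,dt\le\frac{2S(B)}{k+1}+\pi kI\le2\sqrt{2\pi\varepsilon S(B)} .
$$

Choose a $t$ for which the bracket obeys this bound.

The isometries and channels involved range over compact sets. We may therefore let $\varepsilon\downarrow I$, and approximate an arbitrary state by positive definite ones. For every $\rho$, this yields an isometry $V$ and a channel $\mathcal R_R$ such that $\delta=P(\tau_{LRC},\mathcal R_R(\tau_{LR}))$ satisfies

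$$
I(A:RC|L)_\tau+\delta^2\le\Delta,\qquad P(\tau_{RC},\rho_{BC})\le\delta .
$$

This proves the first two inequalities of the theorem. Since $I\le I(A:RC|L)_\tau$, formula (4.3) gives $\operatorname{sp}(\rho)^2\le2\Delta$.

Finally, (3.1) provides $\mathcal R_L:L\to AL$ with $P(\tau,\mathcal R_L(\tau_{LRC}))^2\le I(A:RC|L)_\tau$. By the triangle inequality,

$$
P\big(\tau,(\mathcal R_L\otimes\mathcal R_R)(\tau_{LR})\big)\le\sqrt{I(A:RC|L)_\tau}+\delta\le\sqrt{2\Delta}.\qquad∎
$$

## 5 Chains with binary ends that do not split

In this section $m$ is a large power of two, $\eta=m^{-1/2}$, and all implied constants are absolute. For operators, $O(\cdot)$ refers to the operator norm.

Each end system will be coupled to one of $m$ observables, selected by an index stored in $B$. The two selected observables almost commute. An expander prevents a channel from making use of the index. A splitting would then have to preserve both families of observables on average, which is impossible.

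### 5.1 Construction

**Two families of observables.** Let $\gamma_1,\dots,\gamma_m$ be anticommuting Hermitian unitaries on $\mathbb C^{2^{m/2}}$, let $\mathsf X,\mathsf Z$ be Pauli matrices, and let $(H_{ji})$ be an $m\times m$ Hadamard matrix with entries $\pm1$. On $M=\mathbb C^{2^{m/2}}\otimes\mathbb C^2$, define

$$
p_i=\gamma_i\otimes\mathsf X,\qquad q_i=\gamma_i\otimes\mathsf Z,\qquad \tilde q_j=\eta\sum_iH_{ji}\,q_i .
$$

All of these are Hermitian unitaries. The operator $p_i$ anticommutes with $q_i$ and commutes with $q_l$ for $l\ne i$. Consequently $\|[p_i,\tilde q_j]\|=2\eta$.

**Index registers.** Let $J_1=J_2=\mathbb C^m$, and put

$$
u_1=\sum_ip_i\otimes|i\rangle\langle i|_{J_1},\qquad v_1=\sum_j\tilde q_j\otimes|j\rangle\langle j|_{J_2}.
$$

For $2\le j\le r$, let $u_j$ and $v_j$ be the expander unitary $U_j$ acting on $J_1$ and $J_2$, respectively. Then $\|[u_1,v_1]\|=2\eta$, and every other pair $u_i,v_j$ commutes.

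**One generator for each side.** Let $T_1=T_2=\mathbb C^{r+2}$ and $B=MJ_1J_2T_1T_2$. Thus $d:=d_B$ satisfies $\log d=O(m)$. With matrix units $e_{ij}$ on $T_1$, indexed by $0\le i,j\le r+1$, define

$$
w_1=\sum_{j=0}^{r+1}(j+1)\,e_{jj}+\sum_{j=0}^{r}e_{j,j+1}+\sum_{j=1}^ru_j\otimes e_{0,j+1}.
$$

This operator is block upper triangular with distinct scalar diagonal blocks, so $\prod_j(w_1-j-1)=0$. Its spectral idempotents $\pi_0,\dots,\pi_{r+1}$ are therefore fixed polynomials in $w_1$. Set

$$
X_0=\sum_j\pi_j^*\pi_j,\qquad X_1=\sum_j(j+1)\,\pi_j^*\pi_j=X_0w_1 .
$$

Since $\sum_j\pi_j=\mathbb 1$, we have $(r+2)^{-1}\le X_0\le X_1\le O(1)$. Define $w_2,Y_0,Y_1$ in the same way from the $v_j$ and $T_2$. Then $[X_a,Y_c]=O(\eta)$.

**The state.** Let

$$
\rho_{ABC}=\frac1Z\sum_{a,c\in\{0,1\}}|a\rangle\langle a|\otimes\exp(\log X_a+\log Y_c)\otimes|c\rangle\langle c|, \tag{5.1}
$$

where the normalization satisfies $Z\asymp d$.

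### 5.2 The conditional mutual information

**Lemma 5.1 (Approximate Markov property).** *The state (5.1) satisfies $I(A:C|B)=O(\eta^2)$ and*

$$
e^{-O(\eta)}\rho_{ABC}\le\mathcal R_0(\rho_{BC})\le e^{O(\eta)}\rho_{ABC}. \tag{5.2}
$$

*Proof.* Suppose that $X,Y,G$ are positive with spectra in a fixed compact subset of $(0,\infty)$, and that $[X,Y]=O(\eta)$. The integral representation of the logarithm gives $[\log X,\log Y]=O(\eta)$. By Duhamel's formula,

$$
e^{z(\log X+\log Y)}=X^zY^z+O(\eta|z|^2)\qquad(|\operatorname{Re}z|\le1).
$$

If also $G=XY+O(\eta)$, then $\log G=\log X+\log Y+O(\eta)$, since the logarithm is operator Lipschitz away from zero. Hence

$$
G^z=X^zY^z+O\big(\eta|z|(1+|z|)\big)\qquad(|\operatorname{Re}z|\le1), \tag{5.3}
$$

and the same holds with the two factors reversed.

Put $\bar X=X_0+X_1$ and $\bar Y=Y_0+Y_1$. Up to $O(\eta)$, the blocks of $Z\rho_{ABC}$, $Z\rho_{AB}$, $Z\rho_{BC}$ and $Z\rho_B$ are

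$$
X_aY_c,\qquad X_a\bar Y,\qquad \bar XY_c,\qquad \bar X\bar Y, \tag{5.4}
$$

respectively. Since $X_a^z\bar Y^z\cdot\bar Y^{-z}\bar X^{-z}\cdot\bar X^zY_c^z=X_a^zY_c^z$, formula (5.3) shows that $\Theta(z):=\rho_{ABC}^{-z}\Gamma(z)$ satisfies

$$
\|\Theta(z)-\mathbb 1\|=O\big(\eta|z|(1+|z|)\big)\qquad(0\le\operatorname{Re}z\le\tfrac12).
$$

Now $\mathcal R_0(\rho_{BC})=\rho^{1/2}\Theta(\frac12)\Theta(\frac12)^*\rho^{1/2}$, which proves (5.2).

For the first claim, consider the bounded harmonic function $h=1-\operatorname{Re}f$. By (4.1),

$$
2h(it)=\|(\Theta(it)-\mathbb 1)\rho^{1/2}\|_2^2,\qquad 2h(\tfrac12+it)=\|\rho^{1/2}(\Theta(\tfrac12+it)-\mathbb 1)\|_2^2 .
$$

Thus $h(z)=O(\eta^2|z|^2(1+|z|)^2)$ on both boundary lines. For $0<x\le1/4$, the Poisson formula gives

$$
\frac{h(x)}x\le\int\Big[\frac{\pi\,h(it)}{\sinh^2(\pi t)}+\frac{2\pi\,h(\frac12+it)}{\cosh(2\pi t)}\Big]dt=O(\eta^2).
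$$

The left side tends to $I(A:C|B)$ as $x\downarrow0$. ∎

### 5.3 Rigidity

Write $|x|=d^{-1/2}\|x\|_2$ for operators on $B$. For a channel $\Lambda$ on $B$ with Kraus operators $K_l$, define the seminorm

$$
N_\Lambda(x)=\Big(\sum_l\big|[K_l,x]\big|^2\Big)^{1/2}.
$$

It obeys the Leibniz rule $N_\Lambda(xy)\le N_\Lambda(x)\|y\|+\|x\|N_\Lambda(y)$. Since $\sum_lK_l^*K_l=\mathbb 1$ and $\Lambda^*(x)-x=\sum_lK_l^*[x,K_l]$, we also have

$$
|\Lambda^*(x)-x|\le N_\Lambda(x)\le2\|x\|. \tag{5.5}
$$

**Lemma 5.2 (Rigidity).** *Let $\delta\le1$. If $\|\Lambda(\rho_{AB})-\rho_{AB}\|_1\le\delta$, then*

$$
\Big(\frac1m\sum_iN_\Lambda(p_i)^2\Big)^{1/2}=O(\delta^{1/4}+\eta).
$$

*If instead $\|\Lambda(\rho_{BC})-\rho_{BC}\|_1\le\delta$, the same bound holds with $q_i$ in place of $p_i$.*

*Proof.* We write $N=N_\Lambda$ and start with the first statement.

*Step 1: the generator $w_1$.* Let $\rho_0,\rho_1$ be the two blocks of $\rho_{AB}$. Their eigenvalues have order $1/d$. By (5.4), the operator $w:=\rho_0^{-1}\rho_1$ equals $w_1+O(\eta)$. Expanding the commutators gives, for every $x$,

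$$
\sum_l\|[K_l,x]\rho_0^{1/2}\|_2^2=\operatorname{tr}[(\Lambda(\rho_0)-\rho_0)\,x^*x]-2\operatorname{Re}\operatorname{tr}[\rho_0\,x^*(\Lambda^*(x)-x)]. \tag{5.6}
$$

The left side has order $N(x)^2$.

Take $x=w^*$. Then $\rho_0x^*=\rho_1$, so the last trace equals $\operatorname{tr}[(\Lambda(\rho_1)-\rho_1)x]$. Hence $N(w^*)^2=O(\delta)$. By (5.5) and taking adjoints, $|\Lambda^*(w)-w|=O(\delta^{1/2})$. Using (5.6) again with $x=w$ gives $N(w)^2=O(\delta^{1/2})$.

*Step 2: the unitaries $u_j$.* Call $x$ *good* if $\|x\|=O(1)$ and both $N(x)$ and $N(x^*)$ are $O(\delta^{1/4}+\eta)$. By Step 1 and (5.5), $w_1$ is good. Goodness is preserved by a bounded number of linear combinations, products and adjoints, and by taking an inverse of bounded norm.

The idempotent $\Pi=\pi_0+\dots+\pi_j$ is good, and its range is the range of $e_{00}+\dots+e_{jj}$. The orthogonal projection onto the range of an idempotent $\Pi$ is $\Pi(\Pi+\Pi^*-\mathbb 1)^{-1}$, where the inverse has norm at most one. Thus every $e_{jj}$ is good. So is $e_{j,j+1}=e_{jj}w_1e_{j+1,j+1}$, and hence so is every matrix unit. It follows that

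$$
u_j=\sum_ie_{i0}\,w_1\,e_{j+1,i}
$$

is good for $1\le j\le r$.

*Step 3: removing the index.* Let $\bar K_l=m^{-1}\operatorname{tr}_{J_1}[K_l]\otimes\mathbb 1_{J_1}$. By (3.3) and Step 2,

$$
\zeta:=\Big(\sum_l|K_l-\bar K_l|^2\Big)^{1/2}=O(\delta^{1/4}+\eta).
$$

Since $\bar K_l$ acts trivially on $J_1$,

$$
\frac1m\sum_i\big|[\bar K_l,p_i]\big|^2=\big|[\bar K_l,u_1]\big|^2 .
$$

Two applications of the triangle inequality now give

$$
\Big(\frac1m\sum_iN(p_i)^2\Big)^{1/2}\le N(u_1)+4\zeta,
$$

which proves the first statement.

For the second, the same argument with $w_2$ bounds the mean of $N(\tilde q_j)^2$. The matrix $\eta H$ is orthogonal and $N$ is a Hilbertian seminorm. Therefore $\sum_jN(\tilde q_j)^2=\sum_iN(q_i)^2$. ∎

**Proposition 5.3 (No joint preservation).** *There is an absolute constant $c_0>0$ such that the following holds for large $m$. If $\Lambda_1,\Lambda_2$ are the two marginals of a channel $\mathcal S:B\to B\otimes B$, then*

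$$
\max\big\{\|\Lambda_1(\rho_{AB})-\rho_{AB}\|_1,\ \|\Lambda_2(\rho_{BC})-\rho_{BC}\|_1\big\}\ge c_0 .
$$

*Proof.* Call the maximum $\delta$, and assume $\delta\le1$. Fix $i$. Apply $\mathcal S$, then measure $p_i$ on the first output and $q_i$ on the second. This defines a POVM $(O_{xy})_{x,y=\pm1}$ on $B$. Since $p_i$ and $q_i$ anticommute, $\|xp_i+yq_i\|=\sqrt2$. Therefore

$$
\frac1d\operatorname{tr}\big[p_i\Lambda_1^*(p_i)+q_i\Lambda_2^*(q_i)\big]=\frac1d\sum_{x,y}\operatorname{tr}[O_{xy}(xp_i+yq_i)]\le\sqrt2 .
$$

By (5.5), the left side is at least $2-N_{\Lambda_1}(p_i)-N_{\Lambda_2}(q_i)$. Averaging over $i$ and applying Lemma 5.2 gives $2-\sqrt2=O(\delta^{1/4}+\eta)$. For large $m$, this bounds $\delta$ away from zero. ∎

### 5.4 Proofs of Theorems 2.2 and 2.3

*Proof of Theorem 2.2.* Part 1 is Lemma 5.1.

For part 2, let $\omega_B$ be any state. Data processing, (5.2), and the monotonicity and homogeneity of $\widetilde Q_\alpha$ give

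$$
\widetilde D_\alpha(\rho_{BC}\|\omega_B\otimes\mathbb 1_C)\ge\widetilde D_\alpha(\rho_{ABC}\|\mathcal R_0(\omega_B)\otimes\mathbb 1_C)-O\Big(\frac{\alpha\,\eta}{|\alpha-1|}\Big).
$$

Take $\omega_B=\rho_B$ for $\widetilde I_\alpha$, and a minimizer for $\widetilde I_\alpha^\uparrow$.

For part 3, consider a splitting with error $\delta$. Follow $V$ by $(\operatorname{tr}_C\circ\mathcal D_L)\otimes(\operatorname{tr}_A\circ\mathcal D_R)$. This is a channel $B\to B\otimes B$ whose marginals satisfy

$$
P(\Lambda_1(\rho_{AB}),\rho_{AB})\le\delta,\qquad P(\Lambda_2(\rho_{BC}),\rho_{BC})\le\delta. \tag{5.7}
$$

Proposition 5.3 gives $2\delta\ge c_0$.

For part 4, decompose $\omega$ as in (1.1). Define a channel $\mathcal S_\omega:B'\to B'\otimes B'$ as follows. It measures $z$, sends $L_z$ to the first output and $R_z$ to the second, and fills each missing factor with the corresponding marginal of $\omega^z$. Its first marginal fixes $\omega_{AB'}$ and its second fixes $\omega_{B'C}$.

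For the channel $(\mathcal D\otimes\mathcal D)\circ\mathcal S_\omega\circ\mathcal E$, both errors in Proposition 5.3 are at most $\|\mathcal E(\rho)-\omega\|_1+\|\mathcal D(\omega)-\rho\|_1$. This sum is therefore at least $c_0$. ∎

*Proof of Theorem 2.3.* The upper bound follows from Theorem 2.1, since $\varepsilon\le\sqrt{\varepsilon s}$ and $\operatorname{sp}\le1$.

For the lower bound, let $\rho$ be the state (5.1). Adjoin a unit vector $|\bot\rangle$ to $B$, let $\Pi$ project onto the original space, and for $0<\lambda\le1$ put

$$
\rho'=\lambda\rho+(1-\lambda)\,\rho_A\otimes|\bot\rangle\langle\bot|\otimes\rho_C .
$$

Then $I(A:C|B)_{\rho'}=O(\lambda/m)$ and $S(B)_{\rho'}\le\log2+O(\lambda m)$. We show that $\operatorname{sp}(\rho')^2=\Omega(\lambda)$.

Suppose that $\rho'$ has a splitting with error $\delta\le\sqrt\lambda$, and let $\Lambda_1,\Lambda_2$ be as in (5.7) for $\rho'$. Choose purifications $\psi$ of $\rho'_{AB}$ and $\phi$ of $\Lambda_1(\rho'_{AB})$ with $\|\psi-\phi\|\le\sqrt2\delta$. Since $\|\Pi\psi\|=\sqrt\lambda$,

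$$
\|\Pi(\Lambda_1(\rho'_{AB})-\rho'_{AB})\Pi\|_1\le\sqrt2\delta\,(2\sqrt\lambda+\sqrt2\delta)\le5\delta\sqrt\lambda .
$$

With $\chi=\frac{1-\lambda}\lambda\,\Pi\Lambda_1(|\bot\rangle\langle\bot|)\Pi$, this reads

$$
\|\Pi\Lambda_1(\rho_{AB})\Pi+\rho_A\otimes\chi-\rho_{AB}\|_1\le5\delta/\sqrt\lambda. \tag{5.8}
$$

Restrict the input to the original space. On the first output, measure $\Pi$ and replace $|\bot\rangle$ by $\hat\chi=\chi/\operatorname{tr}\chi$, or by any state if $\chi=0$. The modified marginal maps $\rho_{AB}$ to

$$
\Pi\Lambda_1(\rho_{AB})\Pi+\nu_A\otimes\hat\chi,\qquad \nu_A=\rho_A-\operatorname{tr}_B[\Pi\Lambda_1(\rho_{AB})\Pi].
$$

Tracing out $B$ in (5.8) gives $\|\nu_A-\rho_A\operatorname{tr}\chi\|_1\le5\delta/\sqrt\lambda$. So the modified marginal has error at most $10\delta/\sqrt\lambda$.

Treat the second output in the same way. Both modifications act on single outputs, so the resulting maps are still marginals of one channel. Proposition 5.3 gives $\delta\ge c_0\sqrt\lambda/10$.

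Finally, let $m_0$ be an absolute constant above which the construction applies. Choose a power of two $m$ with $m_0\sqrt{s/\varepsilon}\le m<2m_0\sqrt{s/\varepsilon}$, and let $\lambda=c_1\min\{1,\sqrt{\varepsilon s}\}$. Then

$$
I(A:C|B)_{\rho'}\le O(c_1)\,\varepsilon,\qquad S(B)_{\rho'}\le\log2+O(c_1)\,s .
$$

Both constraints hold when the absolute constant $c_1$ is small enough. ∎

## 6 $\alpha$-Approximate quantum Markov chains

We now prove Theorem 2.4. The passage between Rényi orders follows the interpolation arguments of Beigi [16] and Jenčová [17]. Quantitative recovery from a sandwiched Rényi deficit was obtained earlier by Gao and Wilde [18]. Here we iterate the recovery map before converting to trace distance, which preserves the product $\widetilde I_\alpha\,S(B)$.

In this section $\rho>0$, and implied constants depend only on $\alpha$ and $d_C$. Put $\theta=1-1/\alpha$ and $b=1/\max\{2,\alpha\}$.

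Let each of $(\rho_1,\sigma_1)$ and $(\rho_2,\sigma_2)$ be one of the pairs $(\rho_{ABC},\rho_{AB}\otimes\mathbb 1_C)$ and $(\rho_{BC},\rho_B\otimes\mathbb 1_C)$. Define

$$
Q_i=\widetilde Q_\alpha(\rho_i\|\sigma_i),\qquad \omega_i=(\sigma_i^{-\theta/2}\rho_i\sigma_i^{-\theta/2})^\alpha/Q_i .
$$

For a channel $\mathcal M$ with $\mathcal M(\sigma_1)=\sigma_2$, set

$$
\mathcal M_z(x)=\sigma_2^{-z/2}\mathcal M(\sigma_1^{z/2}x\sigma_1^{z/2})\sigma_2^{-z/2},\qquad g_{\mathcal M}(z)=\operatorname{tr}[\omega_2^z\,\mathcal M_z(\omega_1^{1-z})].
$$

**Lemma 6.1 (Change of order).** *In this setting, $1-g_{\mathcal M}(\theta)\asymp1-g_{\mathcal M}(\frac12)$, and*

$$
\|\mathcal M(\rho_1)-\rho_2\|_1=O\big((1-g_{\mathcal M}(\tfrac12))^{b}\big).
$$

*Proof.* The map $\mathcal M_z$ contracts the trace norm on the line $\operatorname{Re}z=0$. It contracts the operator norm on the line $\operatorname{Re}z=1$, because $\mathcal M_1$ is unital and completely positive. Thus $|g_{\mathcal M}|\le1$ on the strip. Harnack's inequality for $1-\operatorname{Re}g_{\mathcal M}$ proves the first claim.

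Let $x=\mathcal M_\theta(\omega_1^{1/\alpha})$ and $y=\omega_2^{1/\alpha}$. Data processing gives $\|x\|_\alpha\le1=\|y\|_\alpha$. Pairing with $\omega_2^\theta$ gives $\|x+y\|_\alpha\ge1+g_{\mathcal M}(\theta)$. By uniform convexity, $\|x-y\|_\alpha=O((1-g_{\mathcal M}(\theta))^b)$.

Since $\operatorname{tr}\sigma_2=d_C$, Hölder's inequality yields

$$
\|Q_1^{-1/\alpha}\mathcal M(\rho_1)-Q_2^{-1/\alpha}\rho_2\|_1\le d_C^{\theta}\,\|x-y\|_\alpha .
$$

Taking traces bounds $|Q_1^{-1/\alpha}-Q_2^{-1/\alpha}|$ by the same quantity. Also $\rho_2\le d_C\sigma_2$, so $Q_2^{1/\alpha}\le d_C^\theta$. Hence $\|\mathcal M(\rho_1)-\rho_2\|_1\le2d_C^{2\theta}\|x-y\|_\alpha$. ∎

*Proof of Theorem 2.4.* Let $\varepsilon>\widetilde I_\alpha(A:C|B)$. We may assume that $\varepsilon(1+S(B))\le1$.

For $\mathcal M=\operatorname{tr}_A$ we have $g_{\mathcal M}(\theta)=e^{-\theta\widetilde I_\alpha}$. So $g:=g_{\operatorname{tr}_A}(\frac12)$ satisfies $g\ge1-O(\varepsilon)$, and clearly $g\ge0$.

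The map $(\mathcal R_0)_{1/2}$ is $x\mapsto M_0xM_0^*$, with $M_0$ as in Lemma 4.1. It is the adjoint of $(\operatorname{tr}_A)_{1/2}$, so $g_{\mathcal R_0}(\frac12)=g$. Let $\omega$ be the state $\omega_i$ associated with $BC$. By (4.2), Jensen's inequality and Cauchy–Schwarz,

$$
g_{\Phi_0^k}(\tfrac12)=\langle\omega^{1/2},\widehat\Phi_0^k(\omega^{1/2})\rangle\ge\|M_0\,\omega^{1/2}M_0^*\|_2^{2k}\ge g^{2k}\ge1-O(k\varepsilon).
$$

Lemma 6.1 now gives

$$
\|\mathcal R_0(\rho_{BC})-\rho_{ABC}\|_1=O(\varepsilon^b),\qquad \|\Phi_0^k(\rho_{BC})-\rho_{BC}\|_1=O((k\varepsilon)^b).
$$

By data processing and the continuity bound of Section 3.2, the first estimate implies

$$
I(A:C|B)_\rho\le H(C|AB)_{\mathcal R_0(\rho_{BC})}-H(C|AB)_\rho=O(\varepsilon^{b/2}).
$$

Let $V$ be a Stinespring isometry of $\Phi_0^k$. Apply Lemma 4.3 with $\nu$ the point mass at $0$, and then (4.3):

$$
\operatorname{sp}(\rho)^2=O\Big(\frac{S(B)}{k+1}+\varepsilon^{b/2}+(k\varepsilon)^b\Big).
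$$

For $k=\lfloor\sqrt{(1+S(B))/\varepsilon}\rfloor$, the right side is $O([\varepsilon(1+S(B))]^{b/2})$. Letting $\varepsilon\downarrow\widetilde I_\alpha$ proves the theorem with $\kappa=b/4$. ∎

## 7 Discussion

Continuity bounds and recovery bounds for conditional entropies are independent of the conditioning system. The structure of a Markov chain is not, however small its ends are. For splitting, the dependence on $B$ enters through its entropy, and Theorem 2.3 gives its exact worst-case order.

This dependence is weak enough for many-body applications. Suppose that an $n$-qubit state has $I(A:C|B)\le\operatorname{poly}(n)\,e^{-\ell/\ell_0}$ across shields of width $\ell$. Then a shield of width $O(\ell_0\log(n/\delta))$ splits with error $\delta$.

Splitting is weaker than closeness to an exact chain, because Theorem 2.1 does not make the correlations between $L$ and $R$ classical. We do not know whether a bound of the form $I(A:C|B)\le1/\operatorname{polylog}(d_B)$ already forces closeness to a state of the form (1.1). We have not optimized the constant in Theorem 2.2 or the exponent in Theorem 2.4, and the latter theorem does not cover $\alpha<1$.
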